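# How Many Aggregators Do Vector Messages Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network summarizes each neighbourhood by a few continuous aggregators. Corso et al. showed that $n$ scalar messages are told apart by $n$ aggregators and by no fewer. For $d$-dimensional messages, the published lower and upper bounds are about $nd$ and $2nd$. We find the exact number, $(2n-1)d+1$, when $n$ and $d\ge2$ are powers of two and the messages lie on the sphere $S^d$. Equivalently, this is the number for neighbourhoods of at most $n$ messages in $\mathbb R^d$ that fade out at a cutoff. The same number is exact for neighbourhoods with edge weights, where we also determine the answer to within $d\log_2 n$ for every $n\ge8$. For multisets of fixed size in $\mathbb R^d$, we lower the best upper bound from $(2n-1)d$ to $(2n-1)(d-1)+n$, in every dimension and for every $n\ge7$.

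## 1 Introduction

A layer of a graph neural network can only use the information that survives aggregation. Corso et al. [1] measured this bottleneck by counting aggregators, meaning continuous real-valued functions of a multiset. Their main theorem states that separating multisets of $n$ real numbers takes $n$ aggregators. Wagstaff et al. [2] had proved the corresponding result for sums.

In practice messages are vectors, and much less is known about them. For multisets of size $n$ in $\mathbb R^d$, invariance of domain gives the lower bound $nd$ [3, 4]. Generic constructions give the upper bound $2nd+1$ [5], recently reduced to $(2n-1)d$ [6]. For weighted multisets, Amir et al. [4] give the bounds $n(d+1)$ and $2n(d+1)+1$. The same factor of two remains in the related problem of universal approximation [7].

We close this gap for multisets of variable size and for weighted multisets, in a range where both $n$ and $d$ are unbounded. We then show that fixed-size multisets are cheaper by at least $n$ aggregators. The lower bounds come from one calculation with Steenrod squares. The upper bounds come from one homological criterion, built on Weber's embedding theorem [8].

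The closest earlier results are in topology. For $d=2$, our first theorem is the classical statement that $\mathbb{CP}^n$ has embedding dimension $4n-1$ when $n$ is a power of two (for the embedding, see [9]). Weighted *sums* that separate *signed* measures with $n$ atoms are the same thing as $2n$-regular maps. Chisholm [10], extending Cohen and Handel [11], showed that these need $2nd-(d-1)\alpha(n)$ coordinates when $d$ is a power of two. Here and below, $\alpha(n)$ is the number of ones in the binary expansion of $n$. His result anticipates our lower bound for weighted multisets, which allows arbitrary aggregators and uses only nonnegative weights. Buczyński et al. [12] construct $2n$-regular maps with $(2n-1)(d+1)$ coordinates, and with $(2n-1)d+1$ coordinates if $n\le4$ or $d\le2$.

## 2 Counting aggregators

This section states the results for three kinds of neighbourhood. For a space $X$ of neighbourhoods, let $a(X)$ be the least $m$ for which there is a continuous injection $X\to\mathbb R^m$. We thus count scalar outputs, and any continuous message function is regarded as part of the aggregator. The space of multisets of size $n$ in $K$ is $SP^n(K)=K^n/S_n$. In this notation, the result of [1] is $a(SP^n(\mathbb R))=n$.

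### 2.1 Multisets of variable size

Suppose a node receives at most $n$ messages from an open ball $B\subset\mathbb R^d$, and its aggregators must not jump when a message leaves $B$. This is the usual requirement in geometric networks with a cutoff radius. An aggregator is then a continuous symmetric function on $\overline B^{\,n}$ that depends only on the entries inside $B$. Since $\overline B/\partial B=S^d$, it is precisely a continuous function on $SP^n(S^d)$. The same space describes exactly $n$ messages normalized to unit length in $\mathbb R^{d+1}$.

**Theorem 1 (Exact number of aggregators).** *If $n\ge1$ and $d\ge2$ are powers of two, then*
$$a(SP^n(S^d))=(2n-1)d+1 .$$
*This many aggregators suffice for all $n,d\ge1$.*

The two halves rest on the following statements. Cohomology has coefficients in $\mathbb F_2$ unless others are shown, and $D(X)=\{(x,y)\in X^2:x\ne y\}$.

**Proposition 1 (Obstruction from spheres).** *Let $d\ge2$ and $n_1,\dots,n_s$ be powers of two, and let $n=\sum n_i$. Then*
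$$a\Big(\prod_i SP^{n_i}(S^d)\Big)\ge(2n-s)d+1 .$$

**Proposition 2 (Sufficiency criterion).** *Let $X$ be a compact polyhedron of dimension at most $N$, where $N\ge1$ and $2m\ge3N+3$. If $H^i(D(X))=0$ for all $i\ge m$, then $a(X)\le m$.*

Appendices A and B establish the propositions, and Appendix C deduces Theorem 1.

### 2.2 Weighted multisets

Attention and edge weights turn a neighbourhood into a measure. Let
$$M_n(\mathbb R^d)=\Big\{\sum_{i=1}^n w_i\delta_{x_i}: w_i\ge0,\ x_i\in\mathbb R^d\Big\}.$$
An aggregator is now a function of the measure that is continuous in $(w,x)$.

**Theorem 2 (Aggregators for weighted multisets).** *If $d\ge2$ is a power of two and $n\ge8$, then*
$$(2n-\alpha(n))d+1\ \le\ a(M_n(\mathbb R^d))\ \le\ (2n-1)d+1 .$$
*The two bounds coincide when $n$ is a power of two. The upper bound holds for every $d\ge4$ and $n\ge8$.*

In particular, $a(M_n(\mathbb R^d))/n\to2d$ for each fixed power of two $d\ge2$. The proof is in Appendix D.

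### 2.3 Multisets of fixed size

**Theorem 3 (Aggregators for fixed-size multisets).** *For every $d\ge1$ and $n\ge7$,*
$$a(SP^n(\mathbb R^d))\le(2n-1)(d-1)+n .$$
*If $d-1\ge2$ is a power of two, then for every $n$,*
$$a(SP^n(\mathbb R^d))\ge(2n-\alpha(n))(d-1)+1 .$$

At $d=1$ the upper bound is the exact value $n$ of [1]. For all $d$ it improves on [6] by $n-1$. The proof is in Appendix E.

## 3 Results and discussion

| Neighbourhoods | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $SP^n(S^d)$; $n$ and $d\ge4$ powers of two | $nd$ | $2nd+1$ | exactly $(2n-1)d+1$ |
| $M_n(\mathbb R^d)$; $n\ge8$ and $d\ge4$ powers of two | $n(d+1)$ | $(2n-1)(d+1)$ | exactly $(2n-1)d+1$ |
| $SP^n(\mathbb R^d)$; $n\ge7$, $d\ge3$ | $nd$ | $(2n-1)d$ | at most $(2n-1)d+1-n$ |
| $SP^n(\mathbb R^3)$; $n\ge7$ | $3n$ | $6n-3$ | between $4n-2\alpha(n)+1$ and $5n-2$ |

For example, up to eight messages of width 16 with a cutoff need exactly 241 aggregators. The earlier bounds were 128 and 257.

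If neighbourhoods of different sizes are treated as unrelated, one extra aggregator can record the size [1]. Continuity across sizes is much more expensive. For powers of two $n\ge8$ and $d\ge2$, Theorems 1 and 3 show that it costs at least $n$ extra aggregators. By Theorem 2, allowing arbitrary nonnegative weights then costs nothing further.

The results have three limitations. The exact values require powers of two. For fixed-size multisets in $\mathbb R^d$ with $d\ge3$ the exact value remains open, and our bounds differ by $n-1$ when $n\ge8$ and $d-1$ are powers of two. Finally, Proposition 2 is an existence statement, and the aggregators it produces need not be sums.

## 4 Conclusion

We extended the exact count of Corso et al. from scalar messages to vector messages of unbounded dimension, for normalized, variable-size and weighted neighbourhoods. In these cases nearly $2d$ aggregators per neighbour are necessary. For multisets of fixed size $n\ge7$, at most $2d-1$ per neighbour are ever needed.

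## A Proof for Proposition 1 (Obstruction from spheres)

Let $\overline{Sq}=\sum_j\overline{Sq}^{\,j}$ be the inverse of the total Steenrod square $Sq$. It is natural and multiplicative, and it commutes with coboundaries. On a class $\omega$ of degree one, $\overline{Sq}\,\omega=\sum_{r\ge0}\omega^{2^r}$.

The first lemma is Thom's criterion [13, Ch. III]. We recall its proof.

**Lemma 1.** *If $X$ is a compact polyhedron, $x\in H^p(X)$ and $\overline{Sq}^{\,j}x\ne0$, where $p\ge1$, then $a(X)\ge p+2j+1$.*

*Proof.* Suppose $X\subset\mathbb R^m$. Then $X$ is a retract of a compact $m$-dimensional submanifold $V\subset\mathbb R^m$, so we may replace $X$ by $V$. Write $\int$ for evaluation on $[V,\partial V]$. Duality gives $y\in H^q(V,\partial V)$, with $q=m-p-j$, such that $\int y\cdot\overline{Sq}\,x=1$. Every component of $V$ has boundary, so $q\ge1$.

The map $H^*(V,\partial V)\to H_c^*(\mathbb R^m)$ commutes with $Sq$, which is the identity on the target. Hence $\int Sq\,z=\int z$ for every $z$. Taking $z=y\cdot\overline{Sq}\,x$ gives $\int Sq^jy\cdot x=1$, so $j\le q$. Moreover $Sq^qy=y^2=0$, because the image of $y$ in $H^q(V)$ comes from $H^q(\mathbb R^m)=0$. Thus $j<q$. ∎

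The next lemma doubles the size of the multiset. It uses the classical description of the cohomology of symmetric squares, as developed by Nakaoka [14].

**Lemma 2.** *Let $X$ be a compact polyhedron whose dimension $N\ge2$ is a power of two. Suppose $x\in H^d(X)$, with $1\le d\le N$, and $u=\overline{Sq}^{\,N-d}x\ne0$. Then some $x'\in H^d(SP^2X)$ satisfies $\overline{Sq}^{\,2N-d}x'\ne0$.*

*Proof.* Put $E=X\times X$ and $Y=SP^2X$, and let $\Delta\cong X$ be the diagonal in either space. Over $Y\setminus\Delta$, the map $E\to Y$ is a double cover. Let $L$ be its line bundle, with Thom class $\theta$, and let $\omega=w_1(L)$. The class $\omega$ acts on $H^*(Y,\Delta)=H_c^*(Y\setminus\Delta)$.

Let $C$ be the mapping cylinder of $E\to Y$. Its subspace $E'=E\cup(\Delta\times[0,1])$ deformation retracts to $E$, and $C\setminus E'$ is the open disc bundle of $L$. By the Thom isomorphism, the coboundary of the pair $(C,E')$ has the form
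$$\delta b=\theta\cdot\tau(b)$$
for a unique degree-preserving map $\tau:H^*(E)\to H^*(Y,\Delta)$. Restricting to the pair $(Y,\Delta)$, whose coboundary we call $\delta_Y$, gives
$$\omega\,\tau(b)=\delta_Y(b|_\Delta).\tag{1}$$

Since $\theta^2=\omega\theta$, we have $\overline{Sq}\,\theta=\theta\sum_{r\ge0}\omega^{2^r-1}$. The formal series $f=\sum_{r\ge0}\omega^{2^r}$ satisfies $f+f^2=\omega$, so the inverse of $f/\omega$ is $1+f$. As $\overline{Sq}$ commutes with $\delta$, it follows that
$$\overline{Sq}\,\tau(b)=\Big(1+\sum_{r\ge0}\omega^{2^r}\Big)\,\tau(\overline{Sq}\,b).\tag{2}$$

Take $b=x\times1$. The components of $\overline{Sq}\,b$ have degrees between $d$ and $N$. A term of degree $2N$ in (2) therefore contains $\omega^e$ with $N\le e<2N$. The only power of two in this range is $N$. Using (1),
$$\overline{Sq}^{\,2N-d}\tau(x\times1)=\omega^N\tau(u\times1)=\omega^{N-1}\delta_Yu .\tag{3}$$

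To see that (3) is nonzero, identify $H^*(Y,\Delta)$ with the Borel cohomology $H^*_{\mathbb Z/2}(E,\Delta)$. By exactness, (3) vanishes only if $\omega^{N-1}u$ lies in the image of the restriction
$$H^*_{\mathbb Z/2}(E)\to H^*_{\mathbb Z/2}(\Delta)=\mathbb F_2[\omega]\otimes H^*(X).$$
By Steenrod's construction of the squares [13, Chs. VII–VIII], this image is spanned over $\mathbb F_2[\omega]$ by the classes $St(y)=\sum_j\omega^{p-j}Sq^jy$, for $y\in H^p(X)$. Its elements of degree $2N-1$ thus have the form
$$\sum_{p<N}\omega^{2N-1-2p}\,St(y_p),\qquad y_p\in H^p(X).$$
If $p$ is least with $y_p\ne0$, such an element has a nonzero component in $\omega^{2N-1-p}\otimes H^p(X)$. Since $p<N$, it cannot equal $\omega^{N-1}u$.

Finally, $H^{2N-1}(\Delta)=0$, so $H^{2N}(Y,\Delta)\to H^{2N}(Y)$ is injective. Take $x'$ to be the image of $\tau(x\times1)$ in $H^d(Y)$. ∎

*Proof of Proposition 1.* First let $n=2^k$. Set $X_0=S^d$ and $X_{i+1}=SP^2X_i$, so that $\dim X_i=2^id$. Starting from the generator of $H^d(S^d)$, Lemma 2 produces $x_k\in H^d(X_k)$ with $\overline{Sq}^{\,(n-1)d}x_k\ne0$.

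We use two known facts about a $(d-1)$-connected complex $X$, with $d\ge2$ and $l\ge2$ [15, Theorem 1.3 and §3.1]:

- $SP^lX$ is simply connected;
- $SP^lX/SP^{l-1}X$ is $(2l+d-3)$-connected.

Hence $SP^lX$ is $(d-1)$-connected, and adjoining base points gives a map $X\to SP^lX$ that is an isomorphism on $H^d$.

Taking unions defines $\varphi:X_k\to SP^n(S^d)$, compatibly with the inclusions of $S^d$. So $\varphi$ is an isomorphism on $H^d$, and $x_k=\varphi^*\iota_n$ for some $\iota_n$. By naturality,
$$\overline{Sq}^{\,(n-1)d}\iota_n\ne0\quad\text{in }H^{nd}(SP^n(S^d)).\tag{4}$$

In general, take $x=\iota_{n_1}\times\dots\times\iota_{n_s}$, which has degree $sd$. The top-dimensional class $\overline{Sq}^{\,(n-s)d}x$ is the cross product of the classes (4), so it is nonzero. Lemma 1 gives the bound $sd+2(n-s)d+1=(2n-s)d+1$. ∎

## B Proof for Proposition 2 (Sufficiency criterion)

Weber's theorem [8] says that a compact polyhedron $X$ of dimension at most $N$ embeds in $\mathbb R^m$, provided that $2m\ge3N+3$ and there is a continuous map $f:D(X)\to S^{m-1}$ with $f(y,x)=-f(x,y)$. We construct $f$ by obstruction theory, using the standard device of removing odd torsion with maps of odd degree.

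*Proof.* The space $D(X)$ retracts equivariantly onto its simplicial version $T$ by a deformation. This $T$ is a finite complex of dimension at most $2N$ with a free involution. Write $\bar T$ for the quotient.

In the Gysin sequence of $T\to\bar T$, the map $H^i(\bar T)\to H^{i+1}(\bar T)$ is injective for $i\ge m$, because $H^i(T)=0$. Since $\bar T$ is finite, $H^i(\bar T)=0$ for $i\ge m$.

By the Bockstein sequence, $H^i(\bar T;\mathbb Z^\pm)$ is then finite of odd order for $i\ge m$, with trivial or twisted integer coefficients. Every finitely generated $\mathbb Z[\mathbb Z/2]$-module $A$ has a finite filtration whose quotients are $\mathbb Z^\pm$, $\mathbb F_2$, or of odd order. Therefore
$$H^i(\bar T;A)\ \text{ is finite of odd order for all } i\ge m.\tag{5}$$

An equivariant map to $S^{m-1}$ exists on the $(m-1)$-skeleton of $T$. Suppose $f$ is defined on the $(i-1)$-skeleton, with $m\le i\le2N$. Its obstruction class lies in $H^i(\bar T;\pi_{i-1}(S^{m-1}))$, and by (5) it has odd order $q$.

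Write $S^{m-1}$ as the join $S^1*S^{m-3}$. Let $\psi$ be the join of $z\mapsto z^q$ with the identity. This map has degree $q$ and commutes with the antipodal map. Since $i\le2N\le2m-3$, Freudenthal's theorem shows that every element of $\pi_{i-1}(S^{m-1})$ is a suspension. Hence $\psi$ acts on this group as multiplication by $q$.

The obstruction class of $\psi\circ f$ is therefore zero. After a change on the $(i-1)$-cells, this map extends equivariantly to the $i$-skeleton. Induction gives an equivariant map on $T$, and Weber's theorem completes the proof. ∎

*Note: checking the criterion.* Say that a locally compact semialgebraic set $Z$ has *depth at least $c$* if $H_c^j(Z)=0$ for all $j<c$. The Künneth formula and the exact sequence of a closed subset give three rules.

- **(R1)** Depths add under products. The space $\mathbb R^k$ has depth $k$, and $[0,\infty)$ has infinite depth.
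- **(R2)** Suppose $Z$ is partitioned into finitely many pieces, ordered so that every initial union is closed. If every piece has depth at least $c$, so does $Z$.
- **(R3)** If $Z$ has depth at least $c$ and a closed subset $Z'$ has depth at least $c-1$, then $Z\setminus Z'$ has depth at least $c$.

Compact semialgebraic sets are polyhedra. The following consequence of Smith theory lets us compute with ordered tuples.

**Lemma 3.** *Let a finite group $G$ act semialgebraically on a compact semialgebraic $\ell$-manifold $V$, possibly with boundary. Let $U\subset V$ be open, invariant and semialgebraic. If $U\setminus\partial V$ has depth at least $c$, then $H^i(U/G)=0$ for $i>\ell-c$.*

*Proof.* The manifold $U$ is homotopy equivalent to its interior, so Poincaré duality gives $H^i(U)=0$ for $i>\ell-c$. By equivariant triangulation, we may replace $U$ by a finite $G$-complex $Z$.

If $|G|=2$, the Smith–Floyd inequality [16, Ch. III] states that
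$$\dim H^j(Z/G,Z^G)+\sum_{i\ge j}\dim H^i(Z^G)\le\sum_{i\ge j}\dim H^i(Z).$$
So vanishing above a given degree passes from $Z$ to $Z/G$. Repeatedly dividing by a central subgroup of order two extends this to all 2-groups. For general $G$ with Sylow 2-subgroup $P$, the transfer shows that $H^*(Z/G)\to H^*(Z/P)$ is injective [16, Ch. III]. ∎

In all three applications below, $G=S_n\times S_n$.

## C Proof for Theorem 1 (Exact number of aggregators)

*Proof.* The lower bound is Proposition 1 with $s=1$.

For the upper bound, let $U\subset(S^d)^{2n}$ consist of the pairs of tuples that define different multisets. Then $U/G=D(SP^n(S^d))$.

Write $S^d=\mathbb R^d\cup\{\infty\}$. Partition $U$ according to which of the $2n$ entries are finite, and order the pieces by the number of finite entries. This number is positive, since otherwise the two multisets would be equal. Translating all finite entries by the same vector preserves each piece. Moving the first finite entry to the origin therefore splits off a factor $\mathbb R^d$. By (R1) and (R2), $U$ has depth at least $d$.

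Lemma 3 gives $H^i(U/G)=0$ for $i\ge m=(2n-1)d+1$. With $N=nd$,
$$2m-3N-3=(n-2)d-1,$$
so Proposition 2 applies whenever $n\ge3$.

For $n=1$, use $S^d\subset\mathbb R^{d+1}$. For $n=2$, we use Hopf's polynomial multiplication. Identify $\mathbb R^{d+1}$ with the real polynomials of degree at most $d$, and set
$$F(\{x,y\})=(x+y,\,(x-y)^2)\in\mathbb R^{d+1}\times\mathbb R^{2d+1}.$$
This map is injective on $SP^2(\mathbb R^{d+1})$. Scaling its input by $t>0$ acts on the output by $(p,q)\mapsto(tp,t^2q)$. Hence $F(SP^2(S^d))$ avoids the origin and meets each orbit of this action at most once. The nonzero orbits form a sphere $S^{3d+1}$, in which $SP^2(S^d)$ therefore embeds. The image has dimension $2d$, so it misses a point and lies in $\mathbb R^{3d+1}$. ∎

## D Proof for Theorem 2 (Aggregators for weighted multisets)

*Proof.* **Lower bound.** Write $n=n_1+\dots+n_s$ as a sum of $s=\alpha(n)$ powers of two. Choose disjoint closed balls $B_1,\dots,B_s\subset\mathbb R^d$. Given $n_i$ points in each $B_i$, assign to every point its distance from $\partial B_i$ as its weight. This defines a continuous map
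$$\prod_i SP^{n_i}(B_i/\partial B_i)\to M_n(\mathbb R^d).$$
It is injective, because the multiplicity of an interior point is its mass divided by its distance from the boundary. Now apply Proposition 1.

**Upper bound.** For $d=2$, identify $\mathbb R^2$ with $\mathbb C$. By the Vandermonde determinant, the moments $\sum_iw_iz_i^k$ for $0\le k\le2n-1$ separate measures with at most $n$ atoms. The zeroth moment is real, so these are $4n-1$ real numbers.

Now let $d\ge4$. Put $K=[0,1]^d$, let $\Sigma$ be the simplex of $n$ nonnegative weights with sum one, and let $P$ be the space of probability measures on $K$ with at most $n$ atoms. Polynomials of degree at most $2n-1$ interpolate on any $2n$ points. The corresponding moments therefore identify $P$ with a polynomial image of $K^n\times\Sigma$. So $P$ is a compact polyhedron of dimension at most $N=n(d+1)-1$.

*Step 1: passing to tuples.* Factor the natural surjection as
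$$Q=(K^n\times\Sigma)/S_n\longrightarrow Q'\longrightarrow P,$$
where the first map forgets the positions of entries of weight zero. Thus $Q'$ is the part of $SP^n(\mathrm{Cone}\,K)$ with total weight one. The fibres of the first map are the contractible spaces $SP^j(K)$.

Consider the fibre of the second map over $\sum_lc_l\delta_{z_l}$, where the $z_l$ are distinct and $c_l>0$. A point of this fibre is described by listing, for each $l$, the weights placed at $z_l$ in nonincreasing order, padded with zeros. The $l$-th list sums to $c_l$, and there are at most $n$ nonzero entries in total. The first entry of each list is positive. So this set is star-shaped about the lists $(c_l,0,\dots,0)$.

Let $U\subset(K^n\times\Sigma)^2$ be the open set on which the two measures differ. The maps $Q^2\to Q'^2\to P^2$ are proper surjections with contractible fibres. Applying the Vietoris–Begle theorem to each of them over $D(P)$ gives
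$$H^*(D(P))\cong H^*(U/G).$$

*Step 2: depth.* Partition the interior of $U$ according to which of the $2n$ positions coincide. Order the pieces by the number $r$ of distinct positions. The piece with $r=1$ is empty. Every other piece has the form
$$\mathrm{Conf}_r\big((0,1)^d\big)\times(\Omega\setminus\Omega').$$
Here $\mathrm{Conf}_r$ is the space of $r$ distinct labelled points, and $\Omega\cong\mathbb R^{2n-2}$ is the interior of $\Sigma^2$. The set $\Omega'$ consists of the weights for which both measures give equal mass to each of the $r$ positions.

The manifold $\mathrm{Conf}_r(\mathbb R^d)$ is an iterated fibration with $r-1$ fibres equivalent to wedges of $(d-1)$-spheres [17]. It has no cohomology above degree $(d-1)(r-1)$, so by duality its depth is at least $d+r-1$.

The set $\Omega'$ is defined by $r$ affine equations. One of them is redundant, because both total masses equal one. Thus $\Omega'$ is empty, or it is a relatively open convex set of dimension at least $2n-1-r$. Since $r\ge2$, rule (R3) shows that $\Omega\setminus\Omega'$ has depth at least $2n-r$.

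By (R1) and (R2), the interior of $U$ has depth at least $2n+d-1$.

*Step 3: embedding.* We have $\dim U=2nd+2n-2$. Lemma 3 and Step 1 give $H^i(D(P))=0$ for $i\ge m=(2n-1)d$. Also,
$$2m-3N-3=n(d-3)-2d\ge0$$
for $n\ge8$ and $d\ge4$. Proposition 2 provides an embedding $F:P\to\mathbb R^m$.

Identify $\mathbb R^d$ with $(0,1)^d$, and write $|\mu|$ for total mass. The map
$$\mu\mapsto\big(|\mu|,\ |\mu|\,F(\mu/|\mu|)\big),\qquad 0\mapsto0,$$
is an injection $M_n(\mathbb R^d)\to\mathbb R^{m+1}$. It is continuous, including at $0$, because $F$ is bounded. ∎

*Note.* The lower bound holds for all $n$. The regular maps of [12] supply the upper bound for $n\le4$. The exact value therefore also holds for $n=1,2,4$.

## E Proof for Theorem 3 (Aggregators for fixed-size multisets)

Let $A_n(d)\subset\mathbb R^{2nd}$ be the set of pairs of $n$-tuples in $\mathbb R^d$ that define the same multiset. This is the real separating variety. Dufresne and Jeffries [18] used the topology of such arrangements to prove lower bounds for polynomial invariants, whereas we use it for an upper bound. The case $d=1$ below is the familiar decomposition by descents of a Segre product of Boolean lattices (compare [19]).

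**Lemma 4.** *$A_n(d)$ has depth at least $n+d-1$.*

*Proof.* First let $d=1$. For $(x,y)\in A_n(1)$, let $t_1\le\dots\le t_n$ be the common sorted values. Define $u,v\in S_n$ by $x_{u(i)}=t_i=y_{v(i)}$, breaking ties by increasing index. Partition $A_n(1)$ according to $(u,v)$.

Specifying $(u,v)$ is equivalent to specifying the inversion sets $\{i<j:x_i>x_j\}$ and $\{i<j:y_i>y_j\}$. These sets can only shrink in a limit. Ordering the pieces by total number of inversions therefore makes every initial union closed.

The piece $(u,v)$ is parametrized by the sorted vectors $t$ such that $t_i<t_{i+1}$ whenever $u(i)>u(i+1)$ or $v(i)>v(i+1)$. In terms of $t_1$ and the consecutive gaps, it is
$$\mathbb R\times(0,\infty)^b\times[0,\infty)^{n-1-b}$$
for some $b$. This has depth at least $n$ by (R1), and (R2) gives the claim.

For $d\ge2$, use induction on $d$. The first coordinates of $x$ and $y$ take the same $r$ distinct values, with the same multiplicities $n_1,\dots,n_r$. Partition $A_n(d)$ by recording which entries of $x$ and of $y$ take the $l$-th smallest value, for each $l$. Order the pieces by $r$. Each piece is homeomorphic to
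$$\mathbb R^r\times\prod_{l=1}^rA_{n_l}(d-1),$$
which has depth at least
$$r+\sum_l(n_l+d-2)=n+r(d-1)\ge n+d-1 .$$
Rule (R2) completes the induction. ∎

*Proof of Theorem 3.* For $d=1$, the $n$ sorted values suffice. For $d=2$, the first $n$ complex power sums give $2n\le3n-1$ aggregators.

Let $d\ge3$ and $X=SP^n([0,1]^d)$. Since $SP^n(\mathbb R^d)$ injects continuously into $X$, it is enough to embed $X$. We have $D(X)=U/G$, where $U\subset[0,1]^{2nd}$ consists of the pairs of tuples that define different multisets. The interior of $U$ is homeomorphic to $\mathbb R^{2nd}\setminus A_n(d)$. By Lemma 4 and (R3), it has depth at least $n+d$.

Lemma 3 gives $H^i(D(X))=0$ for
$$i\ge m=2nd-n-d+1=(2n-1)(d-1)+n .$$
With $N=nd$ and $n\ge7$,
$$2m-3N-3=n(d-2)-2d-1\ge5d-15\ge0,$$
so Proposition 2 gives the upper bound.

For the lower bound, write $n=n_1+\dots+n_s$ as a sum of $s=\alpha(n)$ powers of two. Choose $s$ disjoint $(d-1)$-spheres in $\mathbb R^d$. Taking unions embeds $\prod_iSP^{n_i}(S^{d-1})$ in $SP^n(\mathbb R^d)$. Proposition 1, applied in dimension $d-1$, gives $(2n-\alpha(n))(d-1)+1$. ∎
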